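# Audition-UCB Contextual Bandit: Competing with Small Rosters in a Large Pool of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit routers such as PAK-UCB learn a score function for each of $G$ generative models. Their regret bound $\widetilde O(\sqrt{Gd_{\rm eff}T})$ multiplies the size of the pool by the complexity of the prompt space. We show that this product can be avoided when the router competes with the best *roster* of $k$ models, and in particular when only $k$ models are ever needed. Prompts are i.i.d., the roster is unknown, and no relation among the score functions is assumed.

Suppose the scores have unit kernel norm and the prompt space splits into $C$ known cells, each of information gain at most $\gamma$. Then a polynomial-time algorithm tuned to $k$ has regret $\widetilde O(\gamma\sqrt{k(C+G)T})$, even if models are added over time. For $k\ge2$ and large $T$, this determines the minimax regret up to logarithms for categorical prompts and for Hölder scores. In both cases $G$ enters only through an additive term $\sqrt{kGT}$. The additive rate fails in high dimension: for affine scores of standard Gaussian prompts in $\mathbb R^d$, fixed $k\ge2$ and $T\ge Gd$, the minimax regret is $\widetilde\Theta(\sqrt{(d+G\sqrt d)T})$.

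## 1 Introduction

Different generative models are best for different prompts. Hu, Leung and Farnia (2025) formulate the resulting selection task as a contextual bandit in which all models see the same prompt and each has its own score function. They prove regret $\widetilde O(\sqrt{Gd_{\rm eff}T})$ for a variant of their PAK-UCB algorithm, where $d_{\rm eff}$ is an effective dimension. Their experiments also consider models that arrive after deployment.

This bound charges a full regression problem to every model, including models that the router should never use. Such models can make up most of a pool. For example, Wang et al. (2026) find that, when routing by query difficulty, two well-chosen models come within one percentage point of the best roster of any size. We therefore ask: *must a router learn a model's score function in order to find out that it does not need the model?*

Average scores cannot decide which models to keep, because a specialist can be poor on average. Data cannot be shared across models either, because their score functions may be unrelated. Nevertheless, in the settings below, a model can be auditioned far more cheaply than it can be learned. The table omits logarithms and writes $\alpha=\nu/(2\nu+p)$.

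| Setting | Learning every model | Minimax regret against $k\ge2$ models, large $T$ |
|---|---|---|
| $C\ge k$ prompt categories | $\sqrt{GCT}$ | $\sqrt{k(C+G)T}$ |
| $\nu$-Hölder scores on $[0,1]^p$ | $G^\alpha T^{1-\alpha}$ | $k^\alpha T^{1-\alpha}+\sqrt{kGT}$ |
| Affine scores, prompts $\mathcal N(0,I_d)$, fixed $k$ | $\sqrt{GdT}$ | $\sqrt{(d+G\sqrt d)T}$ |

Our contributions are:

- Audition-UCB, whose regret is additive in the number of models and the number of cells, for any prompt distribution and a growing pool (Theorem 1).
- A second algorithm, for affine scores and Gaussian prompts, that pays $\sqrt d$ rather than $d$ for each rejected model (Theorem 2).
- Lower bounds matching the last column of the table up to logarithms (Theorem 3).

## 2 Related Work

**Online model selection.** PAK-UCB builds on linear and kernel UCB (Li et al., 2010; Chu et al., 2011; Valko et al., 2013). Later work on routing studies diversity (Jafari and Farnia, 2026), limited feedback (Wei et al., 2026) and low-rank experts (Dai et al., 2026).

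**Bandits with few relevant arms.** The closest result is due to Lee et al. (2023). They assume that $C$ contexts fall into $k$ groups, within which *every* arm has the same mean. They obtain the optimal sample complexity up to logarithms, and regret $\widetilde O(\sqrt{k^3(C+G)T})$. In their model $k$ arms suffice, so our result improves $k^3$ to the optimal $k$ under a weaker assumption. Pal et al. (2023) study a related cluster model. Azizi et al. (2022) use the best small subset of arms as a benchmark for a sequence of bandit tasks.

**Techniques.** Kernel regression on the cells of a partition appears in Janz et al. (2020), and local polynomial bandits in Hu, Kallus and Mao (2022). Our popularity counts are in the spirit of the reweighting method of Clarkson (1995). Random checks at several scales come from nonstationary bandits (Auer et al., 2019; Wei and Luo, 2021).

The $\sqrt d$ detection threshold for a linear signal is classical (Ingster et al., 2010). Kong et al. (2020) estimate the optimal *value* of a per-arm linear bandit with Gaussian contexts at this rate. Theorem 2 combines such an estimate with threshold greedy selection (Badanidiyuru and Vondrák, 2014), while controlling the regret of collecting the data.

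## 3 Preliminaries

Let $\kappa$ be a kernel with feature map $\phi$. Given data $(y_i,r_i)_{i\le N}$ with Gram matrix $\mathbf K$, kernel ridge regression computes
$$V=I+\sum_i\phi(y_i)\phi(y_i)^\top,\qquad \widehat\mu(y)=\phi(y)^\top V^{-1}\sum_i r_i\phi(y_i),\qquad \widehat\sigma(y)=\|\phi(y)\|_{V^{-1}}.$$

We use two standard facts (Abbasi-Yadkori et al., 2011; Abbasi-Yadkori, 2012). First, if $\|\phi(y_i)\|\le1$ and $\widehat\sigma_{i-1}$ uses the first $i-1$ points, then
$$\sum_{i\le N}\widehat\sigma_{i-1}(y_i)^2\le2\log\det(I+\mathbf K).\tag{1}$$
Second, suppose the $y_i$ are predictable and the $\xi_i$ are conditionally centered and 1-sub-Gaussian. With probability at least $1-\delta$, for all $N$,
$$\Big\|\sum_{i\le N}\xi_i\phi(y_i)\Big\|_{V^{-1}}^2\le\log\det(I+\mathbf K)+2\log(1/\delta).\tag{2}$$

The notation $\widetilde O$ hides powers of logarithms of $G,T,d$, and constants depending on $\nu,p$.

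## 4 Prompt-Based Selection Against a Roster

The horizon $T$ and the number of models $G$ are known. Model $g$ is available from round $a_g$ onward, with $a_1=1$. Arrival times are fixed in advance but need not be known.

In round $t$, an independent prompt $y_t\sim\rho$ is revealed. The learner picks an available model $g_t$ and observes $r_t=s_{g_t}(y_t)+\xi_t$. Given the past, $y_t$ and $g_t$, the noise is centered and 1-sub-Gaussian, with a law depending only on $(g_t,y_t)$.

A *roster* is a set $S\subseteq[G]$ that contains a model available in round 1. Its regret is
$$\mathrm{Regret}_S(T)=\mathbb E\sum_{t=1}^T\Big(\max_{g\in S:\,a_g\le t}s_g(y_t)-s_{g_t}(y_t)\Big).\tag{3}$$
The choice $S=[G]$ gives the usual regret. An instance is *$k$-covered* if some roster of at most $k$ models contains a best available model for every prompt and round. On such instances, our bounds are bounds on the usual regret. The upper bounds on (3) do not require this property.

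## 5 An Audition-Based Approach to Prompt-Based Selection

### 5.1 The Audition-UCB Algorithm

**Assumption 1 (Local realizability).** All scores satisfy $|s_g|\le1$. The learner knows a partition of the prompt space into $C$ cells, a kernel on each cell with $\kappa(y,y)=1$, and numbers $H,\zeta\ge0$ and $\gamma\ge1$ such that:

- On each cell, each $s_g$ is uniformly within $\zeta$ of a function of kernel norm at most $H$.
- Any $\lceil T/(C+G)\rceil$ points of one cell, repetitions allowed, have $\log\det(I+\mathbf K)\le\gamma$.

**Remark 1.** For a normalized kernel, the realizability assumption of Hu et al. (2025) gives $H=1$ and $\zeta=0$ for every partition. The quantity $\gamma$ concerns a single cell and can be logarithmic when $d_{\rm eff}$ is polynomial in $T$. The distribution $\rho$ is arbitrary and unknown.

The algorithm maintains a router $\pi$ and a lower confidence bound $\ell$ on its score, called the *envelope*. It tries each model on randomly chosen cells. A try at precision $\Delta$ costs about $1/\Delta$, so its probability is made proportional to $\Delta$. It is also proportional to the number of rounds that the model has recently claimed.

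Each round has at most one claimant, which limits the total exploration. Conversely, a model whose absence costs much more than a parameter $B$ tends to double its count. This can happen only logarithmically often.

Define
$$\beta=H+\sqrt{2\gamma}+\sqrt{\gamma+2\log(GT^2)},\qquad w=\beta\widehat\sigma+\zeta,\qquad L=1+\lfloor\log_2T\rfloor,$$
$$J=96L^3,\qquad \Delta_0=\max\{2\beta\zeta,1/T\},\qquad \mathcal D=\{2^i\Delta_0:\ i\ge0,\ 2^i\Delta_0\le1\}.$$
We assume $\Delta_0\le1$, since otherwise every algorithm satisfies the bound below.

**Algorithm 1 (Audition-UCB).** The input is $B\ge1$. Initially $\ell\equiv-1$ and $\pi\equiv1$.

*Schedule.* Round $t$ belongs to *track* $j=(t-1)\bmod L$. Track $j$ groups its own rounds into *trials* of $n=2^j$ rounds, and its trials into *seasons* of $J$ trials. It sets $m=\lceil n/(C+G)\rceil$ and keeps its own counts $W_g$, which are reset to $m$ when a season starts. The tracks share only $(\ell,\pi)$.

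*One trial.*

1. Draw $\Delta$ uniformly from $\mathcal D$.
2. Group the trial's visits to each cell into consecutive *sessions* of $m$ visits. When a session opens, invite each available model independently with probability $q_g=\min\{1,\Delta W_g/B\}$. Each invited model starts the session with an empty data set.
3. On prompt $y_t$, consider the models invited to its session that satisfy
$$\widehat\mu(y_t)+w(y_t)\ge\ell(y_t)+3\Delta.$$
The one of smallest index *claims* the round and is played. If there is none, play $\pi(y_t)$.
4. If the claimant has $w(y_t)>\Delta$, call the round *exploratory* and add $(y_t,r_t)$ to its data set.
5. When the trial ends, add each model's number of claims to $W_g$. Then *publish* the functions $\widehat\mu-w$ of all intermediate and final data sets, each on its own cell. Wherever they exceed $\ell$, raise $\ell$ to their maximum and set $\pi$ to the corresponding model.

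At most one new regression state is stored per round, so the running time is polynomial.

**Theorem 1 (Regret).** Under Assumption 1, Algorithm 1 satisfies, for every roster $S$,
$$\mathrm{Regret}_S(T)\le O\Big(L^7\Big(|S|B+\frac{\beta^2\gamma(C+G)T}{B}\Big)+\beta\zeta T\Big).$$
This remains true if each summand of (3) is replaced by its positive part. In particular, for $k\le G$, the choice $B=\beta\sqrt{\gamma(C+G)T/k}$ gives
$$\max_{|S|\le k}\mathrm{Regret}_S(T)\le\widetilde O\big(\beta\sqrt{\gamma k(C+G)T}+\beta\zeta T\big).$$

If $k$ is unknown, tuning for $k=1$ gives the same bound for every $S$, with $|S|$ in place of $\sqrt k$.

**Corollary 1.** For $k\le\min\{G,T\}$, any $\rho$ and any arrival times, Algorithm 1 can be tuned to have the following regret against all rosters of size at most $k$.

(a) For $C$ prompt categories with arbitrary scores in $[-1,1]$: $\widetilde O(\sqrt{k(C+G)T})$.

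(b) For scores on $[0,1]^p$ in the unit $\nu$-Hölder ball, or in the unit ball of the Matérn-$\nu$ kernel with unit length scale: $\widetilde O(k^\alpha T^{1-\alpha}+\sqrt{kGT})$, where $\alpha=\nu/(2\nu+p)$.

In (b), the leading term in $T$ has no polynomial dependence on the size of the pool. The proofs are in Appendix A.

### 5.2 Auditions in High Dimension

A high-dimensional prompt distribution need not have a useful partition. We treat the basic example. It has unbounded scores, unlike the protocol of Hu et al. (2025).

**Assumption 2 (Gaussian prompts).** All models are available from the start, $\rho=\mathcal N(0,I_d)$, and $s_g(y)=c_g+\langle\theta_g,y\rangle$ with $|c_g|\le1$ and $\|\theta_g\|\le1$.

Suppose the envelope depends only on the projection of the prompt onto a subspace $U$. The value of adding model $g$ is then determined by the restriction of $s_g$ to $U$ and by one further number, the distance from $\theta_g$ to $U$. Estimating this distance costs $\sqrt d$, whereas estimating the missing direction costs $d$. Algorithm 2 in Appendix B pays the larger price only for models that demonstrably improve the envelope.

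**Theorem 2 (Regret for Gaussian prompts).** Under Assumption 2, Algorithm 2 with input $k\le G$ runs in polynomial time and satisfies
$$\max_{|S|\le k}\mathrm{Regret}_S(T)\le\widetilde O\Big(k\sqrt{(kd+G\sqrt d+Gk^2)T}\Big).$$

### 5.3 Lower Bounds

**Theorem 3.** Let $2\le k\le G$, with all models available from the start. In each setting below, every algorithm has at least the stated regret on some $k$-covered instance.

(a) With $C\ge k$ categories and $T\ge k(C+G)$: $\Omega(\sqrt{k(C+G)T})$.

(b) With scores in the unit $\nu$-Hölder ball and $T\ge Gk^{1+2\nu/p}$: $\Omega_{\nu,p}(k^\alpha T^{1-\alpha}+\sqrt{kGT})$.

(c) Under Assumption 2, with $T\ge Gd$: $\Omega\big(\sqrt{(d+G\sqrt d/\log(2T))T}\big)$.

Part (c) rules out a bound $\widetilde O(\sqrt{k(d+G)T})$ for all $d$-dimensional score classes, already for $k=2$. The proof is in Appendix C.

## 6 Conclusion

We determined, up to logarithms, the cost of competing with a small roster in three settings. For fixed $k$, the factor multiplying $GT$ under the square root is constant for categorical and Hölder scores, and is $\sqrt d$ for affine scores of Gaussian prompts.

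Two questions remain open. For an arbitrary $d$-dimensional feature distribution, we do not know where the worst-case factor lies between $\sqrt d$ and $d$. We also do not know the optimal dependence on $k$ in Theorem 2. Our constants and logarithmic factors are large, and we have not evaluated the algorithms numerically.

## A Proofs for Section 5.1

### A.1 Regret Analysis of Audition-UCB

**Notations.** We analyze the process in which every estimate $\widehat\mu(y)$ of $s_g(y)$ is projected onto $[s_g(y)-w(y),s_g(y)+w(y)]$. By Lemma 1, this process agrees with Algorithm 1 with probability at least $1-1/T$. The regret therefore changes by $O(1)$, and all confidence bounds now hold surely.

Let $\ell_t$ be the envelope in round $t$. Let $x_t$ be the claimant's width $w(y_t)$ in an exploratory round, and zero otherwise. Put
$$X=\sum_tx_t,\qquad \Gamma=8\beta^2\gamma,\qquad h(x)=x\,\mathbf 1\{x\ge4\Delta_0\}.$$
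Let $R_g(t)$ be the set of prompts on which $g$ is the best available model of $S$, with ties broken by index. For $t\ge a_g$, this set can only shrink. With $y\sim\rho$ independent of the process, define
$$F_g(t)=\mathbb E\big[h(s_g(y)-\ell_t(y))\,\mathbf 1\{y\in R_g(t)\}\big].$$
Then $F_g(t)\le2$, and $F_g$ is nonincreasing for $t\ge a_g$.

**Proof of Theorem 1.**

**1. Regret of one round.** An unclaimed round has mean score at least $\ell_t(y_t)$. A claimant has mean score at least $\ell_t(y_t)+3\Delta-2w(y_t)$. Hence $s_{g_t}(y_t)\ge\ell_t(y_t)-2x_t$ in every round. The regret, even with positive parts, is at most
$$4\Delta_0T+\sum_{g\in S}\sum_{t=a_g}^TF_g(t)+2\,\mathbb EX.\tag{4}$$

**2. Cost of exploration.** A trial of length $n$ has at most $Q=\min\{n,2(C+G)\}$ sessions. Considering $n\le C+G$ and $n>C+G$ separately gives $Qm\le4n$. Each round has at most one claimant, so $\sum_gW_g\le Gm+Jn$.

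By Lemma 1, one invitation contributes at most $\Gamma/\Delta$ to $X$. The expected contribution of the trial is thus at most
$$Q\sum_g\frac{\Delta W_g}{B}\cdot\frac\Gamma\Delta\le\frac\Gamma B\big(4Gn+2(C+G)Jn\big)\le\frac{6J\Gamma(C+G)n}{B}.$$
The nominal lengths of all trials begun sum to at most $T+\sum_{j<L}2^j\le3T$. Therefore
$$\mathbb EX\le18J\Gamma(C+G)T/B.\tag{5}$$

**3. Regret against one model.** Fix $g\in S$. Let $X_{g,j}$ be the sum of $x_t$ over rounds of track $j$ with $y_t\in R_g(t)$. Note that $\sum_{g,j}X_{g,j}\le X$.

A season of track $j$ spans $P_j=LJ2^j$ rounds. If $a_g+2P_j\le T$, a whole season lies in $[a_g,a_g+2P_j)$. Apply Lemma 2 to that season with $R=R_g(a_g+2P_j)$, which is contained in $R_g(t)$ throughout the season. This gives
$$F_g(t)\le2^{-j}\big(100L^2B+\mathbb EX_{g,j}\big)\qquad\text{for }t\ge a_g+2P_j.$$
Use this bound on $[a_g+2P_j,a_g+4P_j)$. These intervals cover all rounds from $a_g+2LJ$ to $T$, so
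$$\sum_{t=a_g}^TF_g(t)\le4LJ+2LJ\Big(100L^3B+\sum_j\mathbb EX_{g,j}\Big).\tag{6}$$

**4. Combining the bounds.** Sum (6) over $g\in S$ and substitute it, together with (5), into (4). Since $J=96L^3$ and $\Delta_0T\le2\beta\zeta T+1$, the theorem follows. ∎

**Proof of Corollary 1.** For (a), make each category a cell with the constant kernel. Then $H=1$, $\zeta=0$ and $\gamma=O(\log 2T)$.

For (b), use cubes of side $1/N$, where $N=\lceil(T/k)^{1/(2\nu+p)}\rceil$. On each cube, each score is within $\zeta=O(N^{-\nu})$ of a polynomial of degree at most $\lfloor\nu\rfloor$. For Hölder scores, this is Taylor's theorem.

A Matérn score has an extension $f$ with $\int|\widehat f(\omega)|^2(1+\|\omega\|^2)^{\nu+p/2}d\omega=O(1)$. Drop the frequencies $\|\omega\|>N$ and Taylor-expand the rest. By Cauchy–Schwarz, the error is at most a constant times
$$\int|\widehat f(\omega)|\min\{1,\|\omega\|/N\}^{\lfloor\nu\rfloor+1}d\omega=O(N^{-\nu}).$$

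The approximating polynomial is bounded on its cube, so its coefficients in rescaled coordinates are $O(1)$. Take these monomials as features, scale them by a constant, and add one coordinate to obtain unit norm. Then $H=O(1)$, $\gamma=O(\log 2T)$ and $C=N^p$. Both $\sqrt{kCT}$ and $\zeta T$ are $O(k^\alpha T^{1-\alpha})$. ∎

### A.2 Auxiliary Lemmas

**Lemma 1 (Confidence bounds).** For each model and session, the widths of its exploratory rounds sum to at most $\Gamma/\Delta$. With probability at least $1-1/T$, all estimates of Algorithm 1 satisfy $|\widehat\mu-s_g|\le w$ throughout their cells.

*Proof.* In an exploratory round, $\beta\widehat\sigma+\zeta>\Delta\ge2\beta\zeta$. Since $\beta>1$, this gives $\widehat\sigma>\zeta$ and $w\le2\beta\widehat\sigma$. By (1), $\sum w\le\sum w^2/\Delta\le8\beta^2\gamma/\Delta$. Also by (1), every data set has size $N$ with $N\zeta^2\le2\gamma$.

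On the cell, write $s_g=f+e$ with $\|f\|\le H$ and $|e|\le\zeta$. Then
$$\widehat\mu(y)-f(y)=\phi(y)^\top V^{-1}\Big(\sum_i\xi_i\phi(y_i)+\sum_ie(y_i)\phi(y_i)-f\Big).$$
The last two vectors have $V^{-1}$-norms at most $\zeta\sqrt N\le\sqrt{2\gamma}$ and $H$. Bound the first by (2) with $\delta=1/(GT^2)$. There are at most $GT$ model–session pairs, so a union bound finishes the proof. ∎

**Lemma 2 (Progress in one season).** Fix a measurable set $R$, a completed season with trial length $n$, and a model $g$ available at its start. Write $F(\ell)=\int_Rh(s_g-\ell)\,d\rho$. Let $X_R$ be the sum of $x_t$ over the season's rounds with $y_t\in R$. The envelope at the end of the season satisfies
$$\mathbb EF(\ell)\le(100L^2B+\mathbb EX_R)/n.$$

*Proof.* **1. A potential.** Let $\omega(W)=2-L^{-1}\log_2(W/m)$ and $\Phi=F(\ell)\,\omega(W_g)$. Since $1\le W_g/m\le1+T\le2^L$, we have $1\le\omega\le2$. Both factors of $\Phi$ are nonincreasing during the season.

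Consider one trial. Unprimed quantities refer to its start and primed quantities to its end. Then
$$\Phi-\Phi'\ge(F-F')+F\cdot(\omega-\omega').\tag{7}$$
Condition on the history before the trial and on $\Delta$. Define
$$A=\{y\in R:s_g(y)\ge\ell(y)+4\Delta\},\qquad z=\rho(A),$$
and let $X_0$ be this trial's contribution to $X_R$. We claim that
$$\mathbb E[\Phi-\Phi']\ge\frac{\Delta z}{6L}-\frac{B+\mathbb EX_0}{n}.\tag{8}$$
If $\Delta zn\le4B$, the right side is negative. Assume therefore that $\Delta zn>4B$, which implies $zn>4$.

Call a round of the trial with $y_t\in A$ *good* if some lower bound that exists before round $t$ is at least $\ell(y_t)+\Delta$ at $y_t$. This bound may be published or held by the current trial. Call the round *missed* if it is neither good nor exploratory.

A claimed, nonexploratory round in $A$ is good. Indeed, its claimant has $\widehat\mu-w\ge\ell_t+\Delta$, and its data set is nonempty because $w\le1<\beta$. Hence every missed round is unclaimed. A missed round also has $\ell_t(y_t)<\ell(y_t)+\Delta$, so
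$$s_g(y_t)\ge\ell_t(y_t)+3\Delta.\tag{9}$$

**2. Few missed rounds.** Suppose the expected number of missed rounds is at most $zn/2$. The expected number of good rounds is then at least $zn/2-\mathbb EX_0/\Delta$.

All bounds in the definition of a good round are eventually included in $\ell'$, and $y_t$ is independent of the past. Each round is therefore good with probability at most
$$\mathbb E\rho\big(A\cap\{\ell'\ge\ell+\Delta\}\big)\le\mathbb E[F-F']/\Delta.$$
Thus $\mathbb E[F-F']\ge\Delta z/2-\mathbb EX_0/n$, which proves (8).

**3. Many missed rounds.** Now suppose the expected number of missed rounds exceeds $zn/2$. For a session $i$, let $M_i\le m$ count its rounds that lie in $A$, satisfy (9), and are not claimed by a model of index below $g$. Put $M=\sum_iM_i$, so that $\mathbb EM\ge zn/2$.

If $g$ is invited to session $i$, it claims all these $M_i$ rounds. In particular $q=q_g<1$, since otherwise no round could be missed. Thus $q=\Delta W_g/B$.

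Let $I_i$ be the invitation indicator of $g$ in session $i$. The vector $(M_i)$ is independent of $(I_i)$. To see this, generate all prompts, coins and potential scores in advance. The other tracks receive nothing from this trial until it ends, so $\ell_t$ does not depend on $(I_i)$. The sessions depend only on the prompts. The claims of models of index below $g$ depend only on the prompts, on $\ell_t$, and on those models' own coins and scores.

Model $g$ makes at least $Y=\sum_iI_iM_i$ claims, and $\mathbb EY=q\,\mathbb EM\ge2W_g$. Since $M$ is at most a $\mathrm{Binomial}(n,z)$ count,
$$\mathbb EM^2\le(zn)^2+zn\le5(\mathbb EM)^2.$$
Using $m\le W_g\le\mathbb EY/2$, we get
$$\mathbb EY^2\le q^2\,\mathbb EM^2+qm\,\mathbb EM\le\tfrac{11}2(\mathbb EY)^2.$$
By the Paley–Zygmund inequality, $Y\ge W_g$ with probability at least $1/22$. On this event the count doubles and $\omega$ falls by at least $1/L$. Since $F\ge4\Delta z$, inequality (7) gives (8) again.

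**4. Averaging over scales.** If $4\Delta_0\le x\le2$, some $\Delta\in\mathcal D$ satisfies $x/8\le\Delta\le x/4$. Hence $\sum_{\Delta\in\mathcal D}\Delta z(\Delta)\ge F/8\ge\Phi/16$. Since $|\mathcal D|\le L$, averaging (8) over $\Delta$ gives
$$\mathbb E\Phi'\le\Big(1-\frac1{96L^2}\Big)\Phi+\frac{B+\mathbb EX_0}{n}.$$
Initially $\Phi\le4$. After $J=96L^3$ trials,
$$\mathbb EF\le4e^{-L}+(96L^2B+\mathbb EX_R)/n.$$
Finally, $e^{-L}\le1/n$ and $B\ge1$. ∎

## B Algorithm and Proofs for Section 5.2

### B.1 The Algorithm

Let $\Lambda=A_1\sqrt{\log(2GdT)}$, $K=e^8$ and $K'=10K+1$. Here $A_1$, and $A_2$ below, are sufficiently large absolute constants. For $Z\sim\mathcal N(0,1)$, define
$$\psi(x,\lambda)=\mathbb E(x+\lambda Z)_+,\qquad \mathrm{gain}(g,\ell)=\int(s_g-\ell)_+\,d\rho.$$
The function $\psi$ is nondecreasing in $x$ and in $\lambda\ge0$, and is 1-Lipschitz in $x$.

The state consists of a subspace $U$ of dimension $u$, an envelope $\ell$ depending only on $P_Uy$, and a router $\pi$.

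**Probe$(g,\delta,D)$ at accuracy $\tau$.** Set
$$N=\lceil\Lambda^{12}D/\delta^2\rceil,\qquad n=\lceil\Lambda^{A_2}(D+k^2)/\tau^2\rceil.$$
Start a ridge regression for $g$ with features $\phi(y)=(1,P_Uy)/(\Lambda\sqrt{u+1})$ and width $w=\Lambda^2\sqrt{u+1}\,\widehat\sigma$. Let $\widehat\mu_t,w_t$ denote its state before round $t$. For $n$ rounds, do the following.

1. Call round $t$ *active* if $(\widehat\mu_t+w_t)(y_t)\ge\ell(y_t)-\Lambda\delta$.
2. In an active round, *sample* $g$ if fewer than $2N$ samples have been taken or $w_t(y_t)>\delta/\Lambda$. Sampling means playing $g$ and updating the regression.
3. In all other rounds, play $\pi(y_t)$.

The probe returns $b=\max_tb_t$, where $b_t=\widehat\mu_t-w_t-\Lambda\delta$. It is *full* if it takes at least $2N$ samples. In that case, let $v_1$ and $v_2$ be the averages of $r_t(y_t-P_Uy_t)$ over the first $N$ and the next $N$ samples. A full probe also returns
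$$\widehat\lambda=\min\Big\{\delta,\big(\langle v_1,v_2\rangle+3\delta^2/\Lambda^3\big)_+^{1/2}\Big\},\qquad \widehat{\mathrm{gain}}=\frac1n\sum_t\psi\big((\widehat\mu_t+w_t-\ell)(y_t),\widehat\lambda\big).$$

**Audition$(g,\tau)$.** Start with $\delta=1$ and $g$ not hired. Repeatedly run Probe$(g,\delta,D)$, with $D=d$ if $g$ is hired and $D=\sqrt d$ otherwise. After each probe, apply the first rule that matches.

1. If the probe is not full or $\delta\le\tau/\Lambda$, set $\pi=g$ on $\{b>\ell\}$, replace $\ell$ by $\max\{\ell,b\}$, and stop.
2. If $g$ is hired, add $v_1$ to $U$ and halve $\delta$.
3. If $\widehat\lambda\le\delta/2$, halve $\delta$.
4. If $\widehat{\mathrm{gain}}\le10K\tau$, stop.
5. Otherwise, hire $g$.

**Algorithm 2.** Initially $U=\{0\}$, $\ell\equiv-1-\Lambda$ and $\pi\equiv1$. In epoch $e=1,2,\dots$, audition $g=1,\dots,G$ at accuracy $\tau_e=\Lambda2^{-e}$. End the epoch early once $\lceil K'k\rceil$ auditions with a hire have been completed. Stop after $T$ rounds.

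### B.2 Regret Analysis

**Notations.** In a probe of $g$, write
$$\theta^\perp=\theta_g-P_U\theta_g,\qquad \lambda=\|\theta^\perp\|,\qquad \mu(y)=c_g+\langle P_U\theta_g,y\rangle.$$
Gaussian independence gives $\mathrm{gain}(g,\ell)=\int\psi(\mu-\ell,\lambda)\,d\rho$. The *cost* of the probe is the sum of $2w_t(y_t)+2\Lambda\delta$ over its samples.

A completed probe lasts at least $\tau^{-2}$ rounds, so every epoch begun has $\tau\ge1/(2\sqrt T)$. There are therefore at most $\Lambda^2$ epochs and at most $\Lambda^2$ probes per audition. Consequently $u=O(k\Lambda^4)$.

Below, "with high probability" means with conditional failure probability at most $(2GdT)^{-10}$. We work on the intersection of all such events. Its complement contributes $O(1)$ to the expected regret by Cauchy–Schwarz, because the sum in (3) has $L^2$-norm $O(T\sqrt G)$.

**Proof of Theorem 2.**

**1. Outcome of an audition.** The inequality $\lambda\le\delta$ holds initially. Rules 2 and 3 preserve it by Lemma 4.

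An audition ending by rule 1 leaves $\mathrm{gain}(g,\ell)\le6\tau$, by Lemma 3. One ending by rule 4 leaves $\mathrm{gain}(g,\ell)\le K'\tau$, by Lemma 5.

If $g$ is hired, Lemma 5 shows that its gain was at least $8\tau$, and its audition must end by rule 1. For $\ell'\ge\ell$ we have $(s_g-\ell)_+-(s_g-\ell')_+\le\ell'-\ell$. Each completed hire therefore raises $\int\ell\,d\rho$ by at least $2\tau$.

**2. Outcome of an epoch.** Fix $|S|\le k$ and let $s_S=\max_{g\in S}s_g$. We show by induction that, after epoch $e$,
$$\int(s_S-\ell)\,d\rho\le K'k\tau_e.\tag{10}$$
For $e=0$, the left side is at most $2k+1+\Lambda\le K'k\Lambda$. If epoch $e$ ends early, its hires raise $\int\ell\,d\rho$ by at least $2K'k\tau_e=K'k\tau_{e-1}$, so the left side becomes nonpositive. Otherwise all models were auditioned. Since $\ell$ only increases, the left side is then at most $\sum_{g\in S}\mathrm{gain}(g,\ell)\le K'k\tau_e$.

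**3. Combining the bounds.** Each function merged into the envelope satisfies $b\le\mu-\Lambda\delta$ with $\lambda\le\delta$. It exceeds its model's score at a fresh prompt with probability at most $e^{-\Lambda^2/2}$. The same holds for the initial envelope. With high probability, $s_{\pi(y_t)}(y_t)\ge\ell_t(y_t)$ in every round.

In a sampled round, $s_g\ge\ell-2w_t-2\Lambda\delta$ at $y_t$. The realized regret is thus at most $\sum_t(s_S-\ell_t)(y_t)$ plus the costs of all probes.

Let $\mathcal N=kd+G\sqrt d+Gk^2$. Epoch $e$ uses $T_e\le\min\{T,\widetilde O(\mathcal N/\tau_e^2)\}$ rounds, so $T_e\tau_e=\widetilde O(\sqrt{\mathcal NT})$.

Until a failure occurs, $\ell_t$ lies between $-1-\Lambda$ and a maximum of at most $T$ affine functions with intercept and slope norm at most one. Hence $(s_S-\ell_t)(y_t)$ has conditional sub-Gaussian norm $\widetilde O(1)$. By (10) and martingale concentration,
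$$\sum_t(s_S-\ell_t)(y_t)\le2K'k\sum_eT_e\tau_e+\widetilde O(\sqrt T).$$
By Lemma 3, the completed probes cost at most $\sum_eT_e\tau_e$. A final incomplete probe costs $\widetilde O(\sqrt{(d+k^2)T})$. The total is $\widetilde O(k\sqrt{\mathcal NT})$. ∎

### B.3 Auxiliary Lemmas

Each lemma concerns a probe that starts with $\lambda\le\delta\le1$, and holds with high probability.

**Lemma 3 (Cost and remaining gain).** We have $|\widehat\mu_t-\mu|\le w_t$ everywhere. The first $n'$ rounds cost $\widetilde O(\sqrt{(D+k^2)n'})$, and a completed probe costs at most $n\tau$. If a completed probe is not full or has $\delta\le\tau/\Lambda$, then $\mathrm{gain}(g,\max\{\ell,b\})\le6\tau$.

*Proof.* Gaussian tails give, in every round,
$$\|\phi(y_t)\|\le1,\qquad|\mu(y_t)|\le1+\Lambda,\qquad|(s_g-\mu)(y_t)|\le\Lambda\delta.$$
The decision to sample depends on $y_t$ only through $P_Uy_t$. Given this projection and the past, a sampled residual $r_t-\mu(y_t)$ is centered and $\sqrt2$-sub-Gaussian. The coefficient vector of $\mu$ has norm at most $\Lambda\sqrt{2(u+1)}$, and $\log\det(I+\mathbf K)\le(u+1)\log(1+T)$. Thus (2) gives the confidence bound, and (1) gives
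$$\sum_{\text{samples}}w_t(y_t)^2\le\Lambda^6(u+1)^2.$$

The number of samples is consequently at most $2N+\Lambda^8(u+1)^2/\delta^2$. It is also at most $n'$. By Cauchy–Schwarz, the cost is at most $\Lambda^{O(1)}\sqrt{(D+k^2)n'}$, with an exponent independent of $A_2$. For $n'=n$ and large $A_2$, this is at most $n\tau$.

Let $Z_t=(s_g-\max\{\ell,b_t\})_+(y_t)$. Its conditional mean is at least $\mathrm{gain}(g,\max\{\ell,b\})$, and $0\le Z_t\le|s_g(y_t)|+1+\Lambda$. Martingale concentration gives
$$\mathrm{gain}(g,\max\{\ell,b\})\le\frac1n\sum_tZ_t+\tau.$$
Inactive rounds have $Z_t=0$, and active rounds have $Z_t\le2w_t(y_t)+2\Lambda\delta$. The sampled rounds contribute at most $n\tau$ in total. If the probe is not full, every active round is sampled. If $\delta\le\tau/\Lambda$, each unsampled active round contributes at most $2\delta/\Lambda+2\Lambda\delta\le4\tau$. ∎

**Lemma 4 (The unexplained component).** Suppose the probe is full. If $D=d$, then $\|v_1-\theta^\perp\|\le\delta/2$. If $D=\sqrt d$, then $\lambda^2\le\widehat\lambda^2\le\lambda^2+6\delta^2/\Lambda^3$.

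*Proof.* Given the past and $P_Uy_t$, a sampled vector $r_t(y_t-P_Uy_t)$ has mean $\theta^\perp$. Its inner product with a predictable unit vector has subexponential norm $O(1+|\mu(y_t)|)=O(\Lambda)$. For a unit vector $v$ fixed before block $i\in\{1,2\}$, the martingale Bernstein inequality gives
$$|\langle v_i-\theta^\perp,v\rangle|\le\eta:=\Lambda^3/\sqrt N\le\delta/(\Lambda^3\sqrt D).$$
The coordinate directions give $\|v_1-\theta^\perp\|\le\sqrt d\,\eta$, which proves the first claim.

Next use the direction of $\theta^\perp$ in block 1 and the direction of $v_1$ in block 2. For $D=\sqrt d$,
$$|\langle v_1,v_2\rangle-\lambda^2|\le\|v_1\|\eta+\lambda\eta\le2\lambda\eta+\sqrt d\,\eta^2\le3\delta^2/\Lambda^3.\qquad∎$$

**Lemma 5 (Estimating the gain).** If a completed probe is full, $D=\sqrt d$ and $\widehat\lambda>\delta/2$, then
$$\mathrm{gain}(g,\ell)-\tau\le\widehat{\mathrm{gain}}\le K\big(\mathrm{gain}(g,\ell)+\tau\big)+2\tau.$$

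*Proof.* The variables $\psi((\mu-\ell)(y_t),\lambda)$ are i.i.d. with sub-Gaussian norm $O(\Lambda)$. Their average is within $\tau$ of $\mathrm{gain}(g,\ell)$. Monotonicity of $\psi$ gives the lower bound.

By Lemma 4, $\delta\le3\lambda$ and $0\le\widehat\lambda-\lambda\le\lambda/\Lambda^2$. For $|Z|\le\Lambda$, it follows that
$$\widehat\lambda Z+2\delta/\Lambda\le\lambda(Z+7/\Lambda).$$
On this range, a shift by $7/\Lambda$ changes the standard Gaussian density by a factor of at most $e^8$. Bounding the tail $|Z|>\Lambda$ separately gives
$$\psi(x+2\delta/\Lambda,\widehat\lambda)\le K\psi(x,\lambda)+\tau\qquad\text{for }x\le2+2\Lambda.\tag{11}$$

We now bound the terms of $n\,\widehat{\mathrm{gain}}$. An inactive round contributes at most $\psi(-\Lambda\delta,\delta)\le\tau$. An unsampled active round has $\widehat\mu_t+w_t\le\mu+2\delta/\Lambda$, so (11) applies with $x=(\mu-\ell)(y_t)$. A sampled round obeys the same bound with an extra $2w_t(y_t)$. These extra terms sum to at most $n\tau$ by Lemma 3. ∎

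## C Proofs for Section 5.3

**Proof of Theorem 3.**

**1. Categorical prompts.** We use the standard construction of Auer et al. (2002) at each prompt. Take $M$ equiprobable prompts, $K\ge2$ candidate models and observations in $\{-1,1\}$. At each prompt, an independent uniformly random candidate has mean $\Delta$. All other models have mean zero. We claim that the average regret is at least $\Delta T/4$ whenever
$$\Delta\le\tfrac13\min\{1,\sqrt{MK/T}\}.\tag{12}$$

Fix one prompt and the winners at all others. Let $P_0$ be the law with no winner at this prompt, and $P_g$ the law with winner $g$. Let $N_g$ count the plays of $g$ at this prompt. Then $\mathrm{KL}(P_0\|P_g)\le\Delta^2\mathbb E_0N_g$ and $\sum_g\mathbb E_0N_g\le T/M$. Given that this prompt appears in round $t$, Pinsker's and Jensen's inequalities bound the average probability of choosing its winner by
$$\frac1K+\Delta\sqrt{\frac{T}{2MK}}\le\frac34.$$
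This proves the claim. The instance is $\min\{M,K\}$-covered. Taking $(M,K)=(C,k)$ and $(M,K)=(k,G)$ proves (a).

**2. Hölder scores.** Place the $M$ prompts on a grid and surround them with disjoint smooth nonnegative bumps. The construction lies in the unit Hölder ball if $\Delta\le c_{\nu,p}M^{-\nu/p}$. This condition and (12) hold, for small $c=c(\nu,p)$, in each of the following cases:

- $M=\lceil(T/k)^{p/(2\nu+p)}\rceil$, $K=k$ and $\Delta=c(k/T)^\alpha$.
- $M=k$, $K=G$ and $\Delta=c\sqrt{kG/T}$.

This proves (b).

**3. Gaussian prompts: the term $\sqrt{dT}$.** In the remaining steps the noise is $\mathcal N(0,1)$. Let $s_2(y)=\langle\theta,y\rangle$ and let all other scores vanish. Draw $\theta\sim\mathcal N(0,\epsilon^2I_d/d)$ with $\epsilon^2=d/(100T)$. Reveal the noisy score of model 2 in every round, which can only help the learner.

If $\widehat\theta_t$ is the posterior mean, the Bayes regret in round $t$ is at least $(\mathbb E\|\theta\|-\mathbb E\|\widehat\theta_t\|)/\sqrt{2\pi}$. We have $\mathbb E\|\theta\|\ge\epsilon/2$. The Gaussian posterior covariance formula gives
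$$\mathbb E\|\widehat\theta_t\|^2\le(\epsilon^2/d)^2Td=\epsilon^2/100.$$
Parameters with $\|\theta\|>1$ contribute at most $2\epsilon^2/\sqrt{2\pi}\le0.2\epsilon/\sqrt{2\pi}$ per round. Some admissible parameter therefore has regret at least $0.2\epsilon T/\sqrt{2\pi}=\Omega(\sqrt{dT})$.

**4. Gaussian prompts: the cost of auditions.** Let $\mathsf L=\log(2T)$ and, for a small absolute constant $c_0$, put
$$\epsilon^2=\frac{c_0G\sqrt d}{T\mathsf L},\qquad\Delta=\frac{\epsilon}{80},\qquad N=\Big\lfloor\frac T{4G}\Big\rfloor.$$
Under $P_0$, let $s_1=0$ and let all other scores equal $-\Delta$. If the regret there exceeds $\Delta T/200$, we are done. Otherwise, some $g\ge2$ has a total play count $N_g$ with $\mathbb E_0N_g\le T/(100G)$. Hence $P_0(N_g>N)\le0.04$.

Under the mixture $P_1$, replace $s_g$ by $-\Delta+\langle\theta,y\rangle$, where $\theta\sim\mathcal N(0,\epsilon^2I_d/d)$. Every such instance is 2-covered. Stop the history when $g$ is selected for the $(N+1)$-st time, before its score is revealed. We bound the divergence between the stopped histories. It is zero if $N=0$, so assume $N\ge1$.

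Let $E_t$ be the event that round $t$ is one of the first $N$ plays of $g$, and put
$$v_t=\sum_{i<t}\mathbf 1_{E_i}(r_i+\Delta)y_i.$$
On $E_t$, the predictive law of $r_t+\Delta$ is $\mathcal N(0,1)$ under $P_0$. Under $P_1$ it is $\mathcal N(\langle\widehat\theta_t,y_t\rangle,1+u_t)$, where
$$\|\widehat\theta_t\|\le\frac{\epsilon^2}{d}\|v_t\|,\qquad0\le u_t\le\frac{\epsilon^2}{d}\|y_t\|^2.$$
The chain rule gives
$$\mathrm{KL}(P_0\|P_1)\le\mathbb E_0\sum_t\mathbf 1_{E_t}\Big(\tfrac12\langle\widehat\theta_t,y_t\rangle^2+\tfrac14u_t^2\Big).\tag{13}$$

The learner selects its prompts, but this gains only logarithmic factors. Let $x$ be either $\|y_t\|^2/d$ or $\langle v,y_t\rangle^2$ for a predictable unit vector $v$. Both have uniformly exponential tails. Truncating at a constant multiple of $\mathsf L$ gives, for $j=1,2$,
$$\mathbb E_0[x^j\mathbf 1_{E_t}\mid\text{past}]\le O\big(\mathsf L^jP_0(E_t\mid\text{past})+1/T\big).\tag{14}$$
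Under $P_0$, the process $v_t$ is a martingale. By (14) and Doob's inequality, $\mathbb E_0\max_t\|v_t\|^2=O(d\mathsf LN)$. Applying (14) to (13), and using $T/G\ge d$, yields
$$\mathrm{KL}(P_0\|P_1)=O\big(\epsilon^4\mathsf L^2(N^2/d+N)\big)=O(c_0^2).$$
For small $c_0$, Pinsker's inequality gives $P_1(N_g>N)\le0.09$. Therefore $\mathbb E_1N_g\le T/8+0.09T=0.215T$.

Let $\mathcal E=\{\epsilon/20\le\|\theta\|\le5\epsilon\}$. Markov's inequality and the chi-square Chernoff bound give $P_1(\mathcal E)\ge1-1/25-\sqrt e/20\ge0.87$. On $\mathcal E$, the parameter is admissible and $\|\theta\|\ge4\Delta$, so $\rho(s_g\ge\Delta)\ge0.3$. Every such prompt not sent to $g$ costs at least $\Delta$. The Bayes regret restricted to $\mathcal E$ is thus at least
$$\Delta T\,(0.87\cdot0.3-0.215)\ge0.04\,\Delta T.$$
Some admissible instance has regret $\Omega(\sqrt{G\sqrt d\,T/\mathsf L})$. Together with Step 3, this proves (c). ∎
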